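# Tractable two-piece regression: beyond log-concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-piece errors add skewness to linear regression at little cost, and their tractability has been attributed to a log-concave likelihood. We show that, with an intercept, the two-piece Normal and Laplace likelihoods are never log-concave, and we ask how many modes they have. For every continuous, positive and unimodal error density, however misspecified, the expected log-likelihood has a single stationary point, which is a non-degenerate global maximum. This holds for the two-piece Normal, Laplace, exponential power, logistic and Huber families, and it fails for bimodal errors. On compact parameter sets the sample likelihood inherits this uniqueness when the family has no cusp. The Laplace family behaves differently: its number of modes converges to a non-degenerate random variable. We identify the limit law and show that its mean depends on neither the number nor the distribution of the covariates. Under a correct model the mean is exactly two and, without covariates, the likelihood is unimodal with limiting probability 0.406.

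## 1. Introduction

Comparing many regression models is practical only when each can be fitted by a quick local search. One therefore needs to know that the search has a single sensible destination, even if the error model is wrong. Consider

$$y_i=x_i^T\theta^0+\epsilon_i,\qquad x_i=(1,z_i^T)^T\in\mathbb R^p,\qquad i=1,\dots,n, \tag{1}$$

where the errors have an unknown density $f$. Rossell and Rubio (2018), RR below, fit (1) with two-piece Normal or Laplace errors and learn the asymmetry $\alpha$ from the data. This amounts to expectile or quantile regression at an estimated level.

Propositions 1–2 in RR state that the log-likelihood is concave in the coefficients and $\alpha$. From this they deduce that the Kullback–Leibler optimal parameter is unique and has a non-singular Hessian, the two facts on which their asymptotic theory rests. We find that concavity is false, and that uniqueness can fail under their conditions. Yet their algorithms work well. How many modes does a two-piece likelihood really have?

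Some difficulties are already known. Without covariates, maximizing the asymmetric Laplace likelihood requires a search over order statistics (Hinkley and Revankar, 1977; Kotz et al., 2001). The two-piece Normal admits boundary solutions (Mudholkar and Hutson, 2000). Bera et al. (2016) study the joint estimation of coefficients and quantile level. Zheng et al. (2017) point out that such joint problems are non-convex, and report for a related family that local search nonetheless always found the same optimum. We know of no general condition that excludes spurious stationary points under misspecification, nor of any count of the sample modes. The nearest analogue of our count is due to Reeds (1985), who showed that the number of false maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$.

We make two main contributions. The first is that unimodality of $f$ does the work previously assigned to concavity. No symmetry, log-concavity or closeness to the assumed family is needed. The second is the limit law of the number of modes in asymmetric Laplace regression, for any fixed $p$.

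Section 2 defines the likelihood, Section 3 counts its modes, and Section 4 treats models that omit variables. Section 5 gives numerical values and counterexamples, and Section 6 concludes. Proofs are in the supplementary material.

## 2. Log-likelihood

Let $\psi>0$ be a function on $(0,\infty)$ and $\rho(u)=\int_0^u\psi$. Write $r_\pm=\max(\pm r,0)$.

**Definition 1.** The two-piece model with score $\psi$ gives the residual $r_i=y_i-x_i^T\theta$ a density proportional to
$$(a+b)^{-1}\exp\{-\rho(r_{i-}/a)-\rho(r_{i+}/b)\},\qquad a,b>0.$$

In the notation of RR, $a=\sqrt\vartheta(1+\alpha)$ and $b=\sqrt\vartheta(1-\alpha)$. The two-piece Normal has $\psi(u)=u$ and the two-piece Laplace has $\psi=1$. With $\eta=(\theta,a,b)$, the log-likelihood is a constant minus $nJ_n(\eta)$, where

$$J_n(\eta)=\log(a+b)+\frac1n\sum_{i=1}^n\{\rho(r_{i-}/a)+\rho(r_{i+}/b)\}.$$

A *mode* is a local minimizer of $J_n$. We write $J=EJ_n$.

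**Proposition 1.** *Take the two-piece Normal or Laplace model, any design matrix with an intercept, and any $y$ outside its column space. For fixed $\vartheta$, the log-likelihood maximized over $\theta$ is strictly decreasing in $\tau=(1+\alpha)/2$ on $(0,\frac1{n+1})$ and strictly increasing on $(\frac n{n+1},1)$. In particular, the log-likelihood is not concave, or even quasi-concave, in $(\theta,\alpha)$.*

In the Normal case, the argument in RR bounds the smallest Rayleigh quotient of a projection by one, whereas it is zero. In the Laplace case it requires $|r|/(1+\alpha)$ to be jointly convex, which it is not.

## 3. Parameter estimation

We use the following conditions, with $p$ fixed.

**A1.** $\psi$ is non-decreasing and log-concave on $(0,\infty)$, and $\psi(u)=O(u^{q-1})$ as $u\to\infty$ for some $q\ge1$.

**A2.** The $\epsilon_i$ are i.i.d. with $E|\epsilon_1|^q<\infty$. Their density $f$ is continuous, positive and unimodal, that is, non-decreasing up to some point and non-increasing after it.

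**A3.** The $z_i$ are i.i.d. and independent of the errors, with all moments finite and a positive definite covariance matrix.

Condition A1 covers the Normal and Laplace, and also the exponential power ($\psi=u^{q-1}$), logistic ($\tanh(u/2)$), hyperbolic secant ($\tanh u$) and Huber ($\min(u,k)$) families. By redefining the intercept we take $Ez_1=0$. Let $\Psi$ be the law of $x_1$ and $\Sigma=Ex_1x_1^T$.

### 3.1 Expected log-likelihood

**Proposition 2.** *Under A1–A3, $J$ has exactly one stationary point $\eta^*=(\theta^*,a^*,b^*)$ in $\mathbb R^p\times(0,\infty)^2$. It is the global minimizer, $\nabla^2J(\eta^*)$ is positive definite, and $\theta^*=\theta^0+(m^*,0,\dots,0)^T$ for some $m^*\in\mathbb R$.*

The proof compares $f$ with a uniform density. At a stationary point, the two rescaled halves of $f$ share two weighted moments, so one rectangle matches both. Unimodality forces $f$ to exceed the height of that rectangle at the fitted location, and this yields positive curvature in every direction.

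### 3.2 Number of modes

By Proposition 1 the sample likelihood can rise towards $\alpha=\pm1$ whatever the data. As in RR, we therefore work in a compact set $\Gamma\subset\mathbb R^p\times(0,\infty)^2$. It is arbitrary except that its interior contains $\eta^*$. Let $K_n$ be the number of modes that lie in $\Gamma$.

**Proposition 3.** *Assume A1–A3 and $\psi(0+)=0$. With probability tending to one, $J_n$ has exactly one stationary point in $\Gamma$, this point minimizes $J_n$ over $\Gamma$, and $K_n=1$.*

The Laplace family has $\psi(0+)=1$. For it we add one condition.

**A4.** All moments of $\epsilon_1$ are finite and, if $p\geq2$, $z_1$ has a bounded density.

The count is governed by

$$\kappa=\frac{1}{2(a^*+b^*)f(m^*)},$$

which is half the ratio of the fitted to the true density at the fitted peak. Thus $\kappa=1/2$ when the model is correct.

To describe the limit, draw independently:

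- vectors $x_1,\dots,x_p$ with density $\det(x_1,\dots,x_p)^2/(p!\det\Sigma)$ relative to $\Psi^{\otimes p}$;
- a uniform $u\in(0,1)^p$;
- a Poisson process $\{(x_j,t_j)\}_{j>p}$ with intensity $\Psi(dx)\,dt$.

Define the convex, piecewise linear function

$$\Phi(v)=\sum_{i\le p}\{(x_i^Tv)_+-u_ix_i^Tv\}+\sum_{j>p}|x_j^Tv-t_j|\,\mathrm I(t_j\text{ lies between }0\text{ and }x_j^Tv). \tag{2}$$

Let $K^\circ$ be the number of local minima of $\Phi(v)-\kappa v_1^2/2$ on $\mathbb R^p$.

**Proposition 4.** *Take the two-piece Laplace model and assume A2–A4. Then $0<\kappa<1$, $K^\circ$ is almost surely finite, and the following hold.*

*(i) $K_n$ converges in distribution to a variable $K$ with*
$$P(K=k)=\frac{P(K^\circ=k)}{k(1-\kappa)},\qquad k\geq1.$$

*(ii) $EK_n\to EK=1/(1-\kappa)$. In particular $P(K\ge2)>0$, and $EK=2$ when the errors are asymmetric Laplace.*

*(iii) The modes in $\Gamma$ are within $O_p(1/n)$ of each other, and their log-likelihoods differ by $O_p(1/n)$.*

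The mean in (ii) involves neither $p$ nor $\Psi$. Without covariates the whole law is explicit.

**Corollary 1.** *In Proposition 4 let $p=1$, and let $\nu\in(0,1)$ solve $\nu e^{-\nu}=\kappa^{-1}e^{-1/\kappa}$. Then*
$$P(K=1)=1-\frac{\kappa(1-\nu)}{1-\kappa},\qquad P(K=k)=\frac{\kappa}{1-\kappa}(1-\nu)^2\nu^{k-2},\quad k\ge2.$$

## 4. Model selection

Variable selection also requires fitting models that omit active covariates. The omitted terms become part of the error, so unimodality must survive their addition.

**Corollary 2.** *Assume A1–A3 with multivariate Normal $z_i$. Then Proposition 2 holds for every submodel containing the intercept, with $\theta^0$ and $f$ replaced by that submodel's regression coefficients and error density. So do Propositions 3 and 4, under their additional conditions.*

For Normal covariates this supplies, in all these models at once, the uniqueness and non-singularity that RR obtain from concavity. Moreover, a log-likelihood ratio between two models changes by at most $O_p(1/n)$ according to which modes in $\Gamma$ the optimizer returns.

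## 5. Results

Table 1 evaluates Proposition 4 and Corollary 1. For symmetric $f$, uniqueness gives $m^*=0$ and $a^*=b^*=E|\epsilon_1|$, so $\kappa=1/\{4f(0)E|\epsilon_1|\}$.

| True errors | $\kappa$ | $EK$, any $p$ | $P(K=1)$, $p=1$ | $P(K=2)$, $p=1$ |
|---|---|---|---|---|
| Asymmetric Laplace, any $\alpha$ | $1/2$ | 2 | 0.406 | 0.352 |
| Logistic | $1/\log4$ | 3.59 | 0.206 | 0.244 |
| Normal | $\pi/4$ | 4.66 | 0.154 | 0.195 |

*Table 1. Limiting number of modes of the two-piece Laplace likelihood.*

Neither shape assumption in Proposition 2 can be dropped.

**Proposition 5.** *(i) If $f=\frac12N(-2,1)+\frac12N(2,1)$, then $J$ has at least two global minimizers under both the two-piece Normal and the two-piece Laplace model.*

*(ii) There are a bounded non-decreasing $\psi$ and a density satisfying A2 for which $J$ has a stationary point that is not a local minimum.*

Part (i) contradicts the uniqueness stated in Proposition 3 of RR. It arises with standard Normal errors when a balanced binary covariate with coefficient 4 is omitted. Part (ii) shows that it is not enough for the assumed error density to be log-concave.

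## 6. Discussion

Two-piece regression is tractable under misspecification when the errors are unimodal. The Laplace likelihood keeps several modes even in large samples, but they are too close together to affect first-order inference. The case that calls for care is a bimodal residual distribution, which a search over models can itself create by dropping a strong categorical predictor.

Our results concern the likelihood, with fixed $p$ and errors independent of the covariates. Non-local priors add modes of their own. Two-piece Student $t$ errors fall outside A1, and discrete covariates fall outside A4. We do not have a closed form for the law of $K$ when $p\ge2$.

## Supplementary material: proofs

### S1. Proof of Proposition 1

Let $q=2$ for the Normal and $q=1$ for the Laplace, and put $Q_\pm=\sum_ir_{i\pm}^q$. The profile log-likelihood is a decreasing function of the continuous function

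$$R(\tau)=\min_\theta\{Q_-/\tau^q+Q_+/(1-\tau)^q\}.$$

Fix $\tau<1/(n+1)$ and a minimizing $\theta$.

If $q=2$, the intercept equation is $\sum r_{i-}=\tau^2(1-\tau)^{-2}\sum r_{i+}$. Hence $Q_-\le n\tau^4(1-\tau)^{-4}Q_+$.

If $q=1$ and some residual were negative, lowering the intercept would change the objective at rate at most $-1/\tau+(n-1)/(1-\tau)<0$. Hence $Q_-=0$.

In both cases $Q_+>0$ and $Q_-/\tau^{q+1}<Q_+/(1-\tau)^{q+1}$. Slightly decreasing $\tau$ with $\theta$ fixed therefore decreases the objective. So on any closed subinterval of $(0,\frac1{n+1})$, $R$ attains its minimum only at the left endpoint, and $R$ is strictly increasing. The other interval follows by reflection. Finally, maximizing over $\theta$ would preserve quasi-concavity. ∎

### S2. Proof of Proposition 2

Let $d\psi$ be the Stieltjes measure of $\psi$ on $[0,\infty)$, with an atom $\psi(0+)$ at zero. By A1,

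$$d\psi=\psi(0+)\delta_0+\chi\psi\,du,$$

where $\chi$, the right derivative of $\log\psi$, is non-negative and non-increasing. We will use the identities

$$\int(v-u)_+\,d\psi(u)=\rho(v),\qquad \int(v-u)_+^2\,d\psi(u)=2\int_0^v(v-u)\psi(u)\,du. \tag{3}$$

The key step is the following inequality. Its proof begins with a sign-change comparison of the kind used by Karlin and Novikoff (1963).

**Lemma 1.** *Let $g>0$ be continuous on $[0,\infty)$, and let $h,L>0$ satisfy*
$$\int_0^\infty\psi g=h\int_0^L\psi=:c,\qquad \int_0^\infty u\psi g=h\int_0^Lu\psi=:\lambda. \tag{4}$$
*Suppose that $\{g>h\}=[0,u_1)$ with $u_1>0$. Then, for $(x,y)\neq(0,0)$,*
$$H_g(x,y):=\int(x+yu)^2g\,d\psi+2cxy+2\lambda y^2>\lambda(y+x/L)^2.$$

*Proof.* By (4), $u_1<L$ and $\lambda<cL$. Put $\Delta(v)=\int_0^v(v-u)(g-h)\psi\,du$. Then $\Delta(0)=\Delta'(0)=0$, and $\Delta$ is convex on $[0,u_1]$ and concave on $[u_1,L]$. Also $\Delta(L)=\int_L^\infty(u-L)\psi g>0$ by (4). Hence $\Delta\ge0$ on $[0,L]$.

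We claim that

$$\int(v-u)_+^j\,(g-h)\,d\psi>0\qquad(0<v\le L,\ j=1,2). \tag{5}$$

This is clear for $v\le u_1$. For $v>u_1$, the function $k(u)=\chi(u)(v-u)^{j-1}$ is non-negative and non-increasing on $(0,v)$, and the integral equals

$$\psi(0+)v^j\{g(0)-h\}+\int_0^v\{k(u)-k(u_1)\}(v-u)(g-h)\psi\,du+k(u_1)\Delta(v).$$

All three terms are non-negative. The first is positive if $\psi(0+)>0$. Otherwise $\chi(0+)=\infty$ and the second is positive. This proves (5).

Let $M=\int_{[0,L]}g\,d\psi$. From (3) and (5),

$$M\ge L^{-1}\int(L-u)_+\,g\,d\psi>c/L>\lambda/L^2,$$

which settles the case $y=0$. By homogeneity it remains to take $(x,y)=(-v,1)$ and show that

$$H:=\int(u-v)^2g\,d\psi+2(\lambda-cv)>\lambda(1-v/L)^2.$$

*Case $v\le0$.* Here $H\ge Mv^2+2c|v|+2\lambda>\lambda(1+|v|/L)^2$.

*Case $0<v\le L$.* By (3)–(5),
$$H>2h\int_0^v(v-u)\psi+2h\int_0^L(u-v)\psi=2h\int_v^L(u-v)\psi(u)\,du.$$
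Substitute $u=v+(1-v/L)w$ with $0\le w\le L$. Since $u\geq w$ and $\psi$ is non-decreasing, the last expression is at least $2\lambda(1-v/L)^2$.

*Case $v=L+d$ with $d>0$.* On $[0,L]$ expand $(v-u)^2=(L-u)^2+2d(L-u)+d^2$ and apply (5) to the first two terms. This gives
$$H>2(cL-\lambda)+2dc+d^2M+2(\lambda-cv)=d^2M>\lambda d^2/L^2.\qquad∎$$

We now prove the proposition. Take $\theta^0=0$, and first let $p=1$, writing $m$ for $\theta$.

*Derivatives.* We have $J=\log(a+b)+A(m,a)+B(m,b)$, where $A=E\rho((m-\epsilon)_+/a)$ and $B=E\rho((\epsilon-m)_+/b)$. Put $g_1(u)=f(m-au)$ and $g_2(u)=f(m+bu)$. Then

$$A_m=\int\psi g_1,\quad A_a=-\int u\psi g_1,\quad B_m=-\int\psi g_2,\quad B_b=-\int u\psi g_2.$$

By (3), $aA=\int S(m-au)\,d\psi(u)$, where $S(m)=E(m-\epsilon)_+$ and $S''=f$. A similar formula holds for $bB$.

These expressions may be differentiated twice under the integral. Indeed, $f$ is bounded, has monotone tails and has a finite $q$th moment. Summing over dyadic blocks shows that $\int(1+u^2)g_i\,d\psi$ converges locally uniformly in the parameters and grows at most polynomially in $m$.

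A point is stationary exactly when

$$\int\psi g_1=\int\psi g_2=:c,\qquad \int u\psi g_1=\int u\psi g_2=\lambda:=\frac1{a+b}. \tag{6}$$

At such a point, differentiating $aA$ and $bB$ twice in a direction $(\dot m,\dot a,\dot b)$ gives

$$\ddot J=\frac{H_{g_1}(\dot m,-\dot a)}a+\frac{H_{g_2}(\dot m,\dot b)}b-\lambda^2(\dot a+\dot b)^2. \tag{7}$$

*Every stationary point is a non-degenerate minimum.* The ratio $\int_0^Lu\psi/\int_0^L\psi$ is continuous in $L$ and lies in $[L/2,L]$, so it takes the value $\lambda/c$. Hence one pair $(h,L)$ satisfies (4) for both $g_1$ and $g_2$.

By unimodality, one of the two functions, say $g$, is non-increasing. By (4),
$$\int(u-L)\{g-h\,\mathrm I(u\le L)\}\psi\,du=0.$$
If $g(0)\le h$, the integrand would be non-negative, and positive for $u>L$. Therefore

$$f(m)>h. \tag{8}$$

The set $\{f>h\}$ is thus an open interval containing $m$, and Lemma 1 applies to both $g_1$ and $g_2$. For any non-zero direction, (7) and the Cauchy–Schwarz inequality give

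$$\ddot J>\lambda\left\{\frac{(\dot a-\dot m/L)^2}a+\frac{(\dot b+\dot m/L)^2}b-\frac{(\dot a+\dot b)^2}{a+b}\right\}\ge0.$$

*Existence and uniqueness.* Since $\rho(u)\ge\psi(1)(u-1)$,

$$J\ge\log(a+b)+\psi(1)\{E(m-\epsilon)_+/a+E(\epsilon-m)_+/b-1\}.$$

Also $E|\epsilon-m|$ is at least a positive constant times $1+|m|$. On a sublevel set of $J$, it follows that $m$ is bounded and $a+b$ is bounded away from $0$ and $\infty$. Because $f>0$, both $a$ and $b$ are then bounded away from $0$. So sublevel sets are compact.

Every trajectory of the negative gradient flow therefore converges to one of the non-degenerate minima. Their basins are disjoint open sets covering a connected space, so there is exactly one. This last step is the uniqueness principle of Mäkeläinen et al. (1981).

*Covariates.* For fixed $(a,b)$, the function $\ell(m)=A+B$ is coercive and has $\ell''>0$. Thus $E\ell(x^T\theta)$ is strictly convex, and its only stationary point is $(\arg\min\ell,0,\dots,0)$. The stationary points of $J$ are therefore those found for $p=1$. Since $Ez=0$, the Hessian there is block diagonal, with blocks (7) and $\ell''(m^*)\operatorname{Cov}(z)$. ∎

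### S3. Proof of Proposition 3

Write $u_i=r_{i-}/a+r_{i+}/b$. As $\psi(0+)=0$, each $\rho(u_i)$ is continuously differentiable in $\eta$. On $\Gamma$, it and its gradient are bounded by $C(1+|\epsilon_i|+\|x_i\|)^q$. By the uniform law of large numbers and Proposition 2, all stationary points in $\Gamma$ and all minimizers over $\Gamma$ lie in any given ball about $\eta^*$, with probability tending to one. It suffices to show that $J_n$ is strictly convex on some such ball.

Along a segment, the derivative of $\rho(u_i)$ is absolutely continuous. Its second derivative is $\psi'(u_i)\dot u_i^2+\psi(u_i)\ddot u_i$ almost everywhere, read as zero where $r_i=0$.

Replace $\psi'$ by a continuous minorant $\omega\ge0$ with compact support in $(0,\infty)$. The resulting lower bound is continuous in $\eta$ and in the direction, and has an integrable envelope. It therefore obeys the uniform law of large numbers.

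Since $\psi'=\chi\psi$ with $\chi$ monotone, we can let $\omega$ increase to $\psi'$ almost everywhere. The expected lower bound for the Hessian of $J_n$ at $\eta^*$ then converges to $\nabla^2J(\eta^*)$. For a suitable $\omega$ it is positive definite at $\eta^*$, and by continuity on a ball about $\eta^*$. ∎

### S4. Proof of Proposition 4

Translate so that $\theta^*=0$ and $y_i=\epsilon_i$. Put $f_0=f(0)$, $e_1=(1,0,\dots,0)^T$ and

$$s_1(\theta)=\frac1n\sum r_{i-},\qquad s_2(\theta)=\frac1n\sum r_{i+}=s_1(\theta)+\bar\epsilon-\bar x^T\theta,\qquad S_j=Es_j.$$

The stationarity equations give $\tau:=P(\epsilon<0)=a^*/(a^*+b^*)$ and

$$\nabla S_1(0)=\tau e_1,\quad \nabla S_2(0)=-(1-\tau)e_1,\quad \frac{\tau^2}{2S_1(0)}=\frac{(1-\tau)^2}{2S_2(0)}=\frac1{2(a^*+b^*)}=:h. \tag{9}$$

This $h$ is the height in (4), with $L=2$. So (8) shows that $\kappa=h/f_0<1$. Note also that $\nabla^2S_1(0)=f_0\Sigma$.

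We use the following consequence of Rockafellar (1970, Theorems 10.8 and 24.5).

**(C)** Let $F$ be convex and differentiable on $\mathbb R^p$, and fix a compact set and $\delta>0$. Any convex function that is close enough to $F$ on a suitable finite set has values and subgradients within $\delta$ of those of $F$ throughout the compact set.

*Step 1: modes are vertices.* The function $J_n=\log(a+b)+s_1/a+s_2/b$ is convex in $(\log a,\log b)$. It has a minimum in these variables only if $s_1s_2>0$, and the minimum is then $1+2\log G_n$, with $G_n=\sqrt{s_1}+\sqrt{s_2}$. The minimizer is unique and continuous in $\theta$, so modes correspond to local minima of $G_n$ with $s_1s_2>0$.

Put $\tau_n=\sqrt{s_1}/G_n$. A necessary condition for a local minimum is

$$\tau_n(\theta)\,\bar x\in\partial s_1(\theta). \tag{10}$$

The hyperplanes $\{r_i=0\}$ are almost surely in general position, and $s_1,s_2$ are affine on each face of their arrangement. At a local minimum, strict concavity of the square root forces both to be constant on the face containing it. If that face is not a vertex, then $\bar x$ lies in the span of fewer than $p$ of the $x_i$, which has probability zero.

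At a vertex with zero residuals indexed by $I$, the subgradients of $s_1$ are

$$w=\frac1n\Big(\sum_{r_i<0}x_i+\sum_{i\in I}u_ix_i\Big),\qquad u\in[0,1]^p. \tag{11}$$

If (10) holds with $u\in(0,1)^p$, all directional derivatives of $G_n$ are positive and the vertex is a mode.

*Step 2: localization.* Let $B$ be a small fixed ball about $0$. By Proposition 2, the population version of (10) holds only at $0$. Apply (C) to $s_1$ and $s_2$, with moment bounds at finitely many points. Outside an event of probability $O(n^{-k})$, for every $k$, the modes in $\Gamma$ are exactly the modes with $\theta\in B$, and there is at least one. Both counts are at most $\binom np$, so from now on $K_n$ may denote the count in $B$.

*Step 3: a counting formula.* We adapt the calculation of the density of a regression quantile in Koenker and Bassett (1978).

Fix $R$ with $P(\|z\|\le R)>0$. Call an observation *remote* if $1<\epsilon_i<2$ and $\|z_i\|\le R$. Shrink $B$ so that $|x^T\theta|<1$ whenever $\theta\in B$ and $\|z\|\le R$. Let $N$ be the number of remote observations, and let $T\in\mathbb R^p$ be the sum of their vectors $(\epsilon_i,z_i)$.

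Condition on which observations are remote and on the values of all the others. Then $T$ has density $p_N$, the $N$-fold convolution of a bounded, compactly supported density with mean $\mu$, say. On $B$, the function $s_1$ and the vertices are fixed by the conditioning, while $s_2$ and $\bar x$ depend on the remote values only through $T$.

Let $\mathcal G$ be the event that $N\ge c_0n$ and that at least $c_0n$ observations have $\epsilon_i<-1$ and $\|z_i\|\le R$. For small $c_0>0$ its complement is exponentially unlikely. On $\mathcal G$, the first coordinate of (11) lies in $[c_0,1-c_0]$.

At a vertex in $B$, the equation $\tau_n\bar x=w$ is equivalent to

$$(\bar\epsilon,\bar z)=\Xi(w,s_1,\theta):=\Big(\frac{s_1(1-2w_1)}{w_1^2}+\frac{w^T\theta}{w_1},\ \frac{w_2}{w_1},\dots,\frac{w_p}{w_1}\Big).$$

The map $w\mapsto\Xi$ is injective, with absolute Jacobian $\mathcal J=2s_1(1-w_1)/w_1^{p+2}$. Thus each $u$ corresponds to a single value $T_{\theta,u}$ of $T$. The map $u\mapsto T_{\theta,u}$ has Jacobian $|\det X_I|\,\mathcal J$, where $X_I$ has rows $x_i^T$, $i\in I$. In particular, boundary values of $u$ have probability zero.

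By exchangeability take $I=\{1,\dots,p\}$, and substitute $(\epsilon_i)_{i\le p}=X_I\theta$. For bounded $\varphi$ we obtain

$$E\{K_n\varphi(K_n);\mathcal G\}=\binom np\int_B\int_{(0,1)^p}E\Big\{\det(X_I)^2\prod_{i\le p}f(x_i^T\theta)\;\mathcal J\,p_N(T_{\theta,u})\,\varphi(K_{\theta,u});\ \mathcal G\Big\}\,du\,d\theta. \tag{12}$$

On the right, $\epsilon_i=x_i^T\theta$ for $i\le p$, all other variables have their original law, and $K_{\theta,u}$ is the count computed with $T=T_{\theta,u}$.

*Step 4: the weights in (12).* Put
$$D(\theta)=\Xi(\nabla S_1(\theta),S_1(\theta),\theta)-(E\epsilon,0).$$
By (9), $D(0)=0$, and $D'(0)$ is block diagonal with blocks $\frac{1-\tau}{\tau}(1-f_0/h)$ and $f_0\operatorname{Cov}(z)/\tau$. The limit of $\mathcal J$ at $\theta=0$ is $\mathcal J^*=(1-\tau)/(h\tau^p)$. Hence

$$|\det D'(0)|=\mathcal J^*f_0^p(1-\kappa)\det\Sigma. \tag{13}$$

Let $\xi_i=\mu$ for remote observations and $\xi_i=(\epsilon_i,z_i)$ otherwise, so that $T_{\theta,u}-N\mu=n\Xi-\sum\xi_i$. Set $\theta=\beta/\sqrt n$ with $\beta$ fixed. The central limit theorem and the delta method give

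$$n^{-1/2}(T_{\theta,u}-N\mu)=D'(0)\beta+\zeta_n+o_p(1).$$

Here $\zeta_n$ is a normalized sum of centred i.i.d. functions of the observations $i>p$. It does not depend on $(\beta,u)$, and it converges in distribution to some $\zeta$.

Normalized sums of i.i.d. vectors with a bounded density and finite covariance have densities converging uniformly to the Normal limit (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). So, for a non-degenerate Normal density $\phi$,

$$n^{p/2}p_N(T_{\theta,u})=\phi(D'(0)\beta+\zeta_n)+o_p(1). \tag{14}$$

To dominate the integrand, split $T$ into two halves. Bounding the density of one half, and applying Hoeffding's inequality to the other, gives

$$p_N(T)\le CN^{-p/2}\exp\{-\|T-N\mu\|^2/(CN)\}.$$

For small $B$ we have $\|D(\theta)\|\ge\|\theta\|/C$. On $\mathcal G$, the variables $\det X_I$, $\mathcal J$ and $n^{-1/2}(T_{\theta,u}-N\mu)-\sqrt nD(\theta)$ have all moments bounded, uniformly in $n$, $u$ and $\theta\in B$. By Hölder's inequality, $n^{p/2}$ times the expectation in (12) is at most $C(1+\|\beta\|)^{-p-1}$. The same moment bounds give uniform integrability for each fixed $\beta$.

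*Step 5: the other modes.* Keep $\theta=\beta/\sqrt n$ and $T=T_{\theta,u}$. Write other points of $B$ as $\theta'=\theta+v/(nf_0)$, and put $t_j=nf_0r_j(\theta)$. Then

$$\Phi_n(v):=n^2f_0\{s_1(\theta')-s_1(\theta)\}-nw^Tv$$

is exactly (2), with the second sum over $p<j\le n$. Condition (10) at $\theta'$ becomes

$$n\{\tau_n(\theta')-\tau_n(\theta)\}\bar x\in\partial\Phi_n(v). \tag{15}$$

By (9), the population version of $\tau_n$ has gradient $he_1$ at $0$. Also $(\bar\epsilon,\bar x)\to(E\epsilon,e_1)$ in probability. Fix $\delta>0$. By (C), if $B$ is small, then with probability tending to one the left side of (15) is within $\delta\|v\|$ of $\kappa v_1e_1$ for all $\theta'\in B$. On bounded sets of $v$ it converges uniformly to $\kappa v_1e_1$.

Next we exclude large $v$. The first sum in $\Phi_n$ is $O_p(\|v\|)$. The second has variance at most $C\|v\|^3$, because $f$ is bounded. Its mean is $v^T\Sigma v/2+o(\|v\|^2)$ as $n\to\infty$ and $\|v\|/n\to0$.

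Apply (C) to $4^{-k}\Phi_n(2^k\,\cdot)$ on the annulus $1\le\|v\|\le2$. For small $B$, Chebyshev's inequality bounds the failure probability by $C2^{-k}$ at every relevant scale. Summing over $k$, outside an event of probability $O(1/M)$, every subgradient with $\|v\|\ge M$ and $\theta'\in B$ is within $\delta\|v\|$ of $\Sigma v$.

The matrix $\Sigma-\kappa e_1e_1^T$ is positive definite. Choosing $\delta$ small, and then $B$, we conclude that (15) has no solution with $\|v\|\ge M$, except with probability $O(1/M)+o(1)$. The same argument applies to the limiting relation $\kappa v_1e_1\in\partial\Phi(v)$.

On $\|v\|\le M$, only points with $|t_j|\le M\|x_j\|$ matter. They converge to the corresponding finite part of the Poisson process in (2). They are asymptotically independent of $\zeta_n$, since there are $O_p(1)$ of them and redrawing them changes $\zeta_n$ by $o_p(1)$.

At each vertex of the limiting arrangement, the multiplier analogous to that in (11) is an invertible affine function of $u$. For almost every $u$ it therefore avoids the boundary of the cube, so the number of vertex solutions is stable under small perturbations. As in Step 1, these solutions are exactly the local minima of $\Phi(v)-\kappa v_1^2/2$, because $e_1$ is almost surely outside the span of any $p-1$ covariate vectors.

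Hence $K^\circ$ is finite. Given $X_I$ and $u$, the count $K_{\theta,u}$ converges in distribution to $K^\circ$, independently of $\zeta$.

*Step 6: conclusion.* Use (14) in (12), together with $d\theta=n^{-p/2}d\beta$, $\binom np\sim n^p/p!$ and $E\det(X_I)^2=p!\det\Sigma$. Dominated convergence and (13) give

$$E\{K_n\varphi(K_n)\}\to f_0^p\mathcal J^*\det\Sigma\;E\varphi(K^\circ)\int E\phi(D'(0)\beta+\zeta)\,d\beta=\frac{E\varphi(K^\circ)}{1-\kappa}.$$

Taking $\varphi(j)=\mathrm I(j=k)/k$ gives the probabilities in (i). They sum to one, by taking $\varphi(j)=1/j$ and using $P(K_n\geq1)\to1$. Taking $\varphi=1$ gives (ii).

For (iii), note that (12) remains valid when $\varphi$ depends on the marked vertex and on the restriction of $G_n$ to $B$. By Step 5, all other modes have $v=O_p(1)$. On bounded sets of $v$ both sides of (15) are $O_p(1)$, so the slopes of $G_n$ there are $O_p(1/n)$. Thus $2n\log G_n$ varies by $O_p(1/n)$ across the modes. Now take $\varphi$ to indicate that some mode differs from the marked one by more than $M/n$ in location or log-likelihood, and let $M\to\infty$. ∎

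### S5. Proof of Corollary 1

For $v>0$, the derivative of $\Phi(v)-\kappa v^2/2$ is $Y(v)=1-u+\Pi(v)-\kappa v$, where $\Pi$ is a unit-rate Poisson process. This process tends to $+\infty$ and moves down only continuously. Its upward crossings of zero, which are the local minima, are therefore as many as its visits to zero. The half-line $v<0$ gives the same process started at $u$, driven by an independent Poisson process.

Let $\omega=1/\kappa-\nu$, so that $e^{-\omega}=\kappa\nu=1-\kappa\omega$. Then $e^{-\omega Y}$ is a martingale, and $Y$ reaches zero from $y>0$ with probability $e^{-\omega y}$. Averaging over $u$, each half-line has a visit with probability $(1-e^{-\omega})/\omega=\kappa$. Both have one with probability $e^{-\omega}=\kappa\nu$.

Once zero is reached, the total number of visits is geometric by the strong Markov property. Lagrange inversion gives its mean:

$$\sum_{j\ge0}P\{\Pi(j/\kappa)=j\}=\sum_{j\ge0}\frac{j^j}{j!}(\nu e^{-\nu})^j=\frac1{1-\nu}.$$

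So for $k\ge2$, according to whether one or both half-lines have visits,

$$P(K^\circ=k)=2\kappa(1-\nu)^2\nu^{k-2}+(k-2)\kappa(1-\nu)^2\nu^{k-2}=k\kappa(1-\nu)^2\nu^{k-2}.$$

Now apply Proposition 4(i). ∎

### S6. Proof of Corollary 2

The omitted part of $x_i^T\theta^0$ is an affine function of the retained covariates plus an independent Normal variable, possibly zero. The submodel is therefore of the form (1), with $f$ convolved with a Normal law. Convolution with a log-concave density preserves unimodality (Ibragimov, 1956). The other conditions are clearly preserved. ∎

### S7. Proof of Proposition 5

It suffices to take $p=1$. Formula (7) and the compactness of sublevel sets remain valid in both examples.

(i) Consider the best fit with $a=b$. It has $m=0$ and is stationary by symmetry. Rescale so that $a=b=1$. In the direction $(x,-y,y)$, formula (7) equals $2H_{g_1}(x,y)$, where

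$$H_{g_1}=\tfrac12x^2+2E|\epsilon|\,xy+\tfrac32y^2\quad\text{(Normal)},\qquad H_{g_1}=f(0)x^2+xy+y^2\quad\text{(Laplace)}.$$

On the original scale, these forms are indefinite when $4(E|\epsilon|)^2>3E\epsilon^2$ and when $4f(0)E|\epsilon|<1$, respectively. Both inequalities hold, since $E\epsilon^2=5$, $2\le E|\epsilon|\le\sqrt5$ and $f(0)<0.06$. A global minimizer thus has $a\ne b$, and its mirror image is another.

(ii) Let $\psi(u)=\gamma\{1+\mathrm I(u\ge1)\}$. Let $f$ be proportional to the step function with heights $1,\frac{35}{12},\frac12,\frac{19}{72}$ on $[-2,\frac13)$, $[\frac13,\frac23)$, $[\frac23,2)$, $[2,3)$, and zero elsewhere. This density is unimodal.

At $(m,a,b)=(0,1,1)$, both halves have $\int\psi g_i=3$ and $\int u\psi g_i=7/2$, up to a common positive factor. Choose $\gamma$ so that (6) holds. In the direction $(2,1,-1)$, formula (7) equals that factor times $(5-12+7)+(\frac92-12+7)=-\frac12$.

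To satisfy A2, convolve $f$ with a narrow Normal density. The equations matching the two halves in (6) are linear in the second and fourth heights, and are non-singular in the limit of no smoothing. Small adjustments of these heights and of $\gamma$ therefore restore (6). The density stays unimodal, and (7) stays negative by continuity. ∎
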